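\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Minimax-Optimal Online Sketched Newton-Raphson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online root-finding, a decision-maker follows the zeros of a time-varying system of $m$ equations and pays the norm of the residual in every round. The online sketched Newton-Raphson method (\texttt{OSNR}) of Lupien et al.\ does so with $\tau$ rows of the Jacobian per round. Its regret is $\mathcal O((V_T+1)/\mu)$, where $V_T$ is the variation of the zeros and $\mu$ is a strong quasar-convexity constant. We show that multiplying the step by $2/3$ reduces the factor $1/\mu$ to $\sqrt{m/(\tau\mu)}$ whenever the sketched Newton equations are solvable. A tuned step size gives an explicit constant $K(\mu,\tau/m)$. We prove that this is the exact dimension-free minimax constant for every $\mu$, $\tau$ and $m$: no randomized method that sees the residual and $\tau$ Jacobian rows of its choice does better. The undamped method can have regret of order $1/\mu$ even when the Jacobian is nonsingular. Solvability is automatic for $\tau=1$ and for continuous Jacobians of generically full row rank, and we show that it cannot be dropped in general.
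\end{abstract}

\section{Introduction}

Online optimization models a decision-maker who must act before the current problem is revealed and who has little time to compute between rounds~\cite{zinkevich}. Newton-type updates can follow a moving solution closely, but each one requires solving a linear system. Sketching lowers this cost by keeping only a few of the equations. This paper determines how well a moving solution can be followed with such partial information.

Let $F_t:\RR^n\to\RR^m$, $t=1,\dots,T$, be differentiable maps, each having a zero. In round $t$, a decision $x_t\in\RR^n$ is implemented before $F_t$ is observed. Performance is measured by the dynamic regret
\[
\Reg_0(T)=\sum_{t=1}^T\norm{F_t(x_t)}.
\]
Lupien, Pun, Diouane, Shames and Lesage-Landry~\cite{osnr} introduced \texttt{OSNR}, which takes one Newton-Raphson step per round on $\tau$ uniformly sampled equations. For $L$-Lipschitz maps satisfying a strong quasar-convexity condition with constant $\mu\in(0,1)$, their main theorem reads
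\begin{equation}\label{eq:old}
\E[\Reg_0(T)]\le \frac{L}{1-\sqrt{1-\mu}}\,(V_T+D_1).
\end{equation}
Here $V_T$ is the cumulative variation of the zeros and $D_1$ is the initial error.\footnote{In~\cite{osnr}, $x_1$ results from a step in an additional round $0$. Their bound contains, in place of $D_1$, the upper estimate $\sqrt{1-\mu}\norm{x_0-x_0^*}+\norm{x_0^*-x_1^*}$ of its expectation.} The coefficient is about $2L/\mu$, which is large for ill-conditioned systems.

We replace this coefficient by the optimal one. Let $p=\tau/m$ be the sampling rate, and suppose that the sketched Newton equations are solvable.
\begin{itemize}
\item With the step size $2/3$, which requires no knowledge of the problem and no additional computation,
\[
\E[\Reg_0(T)]\le \frac{3\sqrt3}{2}\,\frac{L}{\sqrt{p\mu}}\,(V_T+D_1).
\]
A tuned step size gives an explicit coefficient $L\,K(\mu,p)$. It never exceeds the one in~\eqref{eq:old} and is strictly smaller whenever $\mu<p$ (Theorem~\ref{thm:upper}).
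\item For all $\mu$, $\tau$ and $m$, no method that reads the whole residual and $\tau$ rows of the Jacobian per round has a smaller dimension-free coefficient. The method may use randomization, adaptively chosen rows, and unlimited memory and computation (Theorem~\ref{thm:lower}).
\item The gain cannot come from a better analysis of \texttt{OSNR}, whose regret can be of order $1/\mu$ (Proposition~\ref{prop:undamped}). It also requires solvability: without it, \eqref{eq:old} is exactly optimal for $\tau=m\ge2$ (Theorem~\ref{thm:necessary}).
\end{itemize}
For example, at $p=0.2$ and $\mu=10^{-4}$ the coefficient falls from about $20\,000\,L$ to at most $581\,L$.

\emph{Related work.}
The closest result is~\eqref{eq:old}, which to our knowledge is the best previous bound in this setting. Bounds of order $V_T+1$ were obtained earlier for online gradient descent~\cite{mokhtari} and the online Newton method~\cite{onm}, also by summing a contraction. Tracking errors and squared residuals of time-varying averaged iterations are studied in~\cite{simonetto,dallanese}.

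For a fixed system, the sketched Newton-Raphson method is due to Yuan, Lazaric and Gower~\cite{snr}. Damped steps, the stochastic gradient interpretation, the range condition in Lemma~\ref{lem:auto}(a), and the expansion behind Lemma~\ref{lem:step} all appear there. Momentum yields square-root gains for sketched solvers of a fixed linear system~\cite{accel}, and such solvers have recently been used inside online Newton methods for statistical inference~\cite{wang}. Recent oracle lower bounds for nonlinear systems~\cite{yudin} and fixed points~\cite{jang} concern the solution of a single problem rather than dynamic regret.

Our upper bound charges each loss to the decrease of an unsquared distance. Argue, Gupta and Guruganesh~\cite{argue} used this idea to replace a condition number by its square root in convex function chasing. A similar gain is known for the path length of gradient descent~\cite{gupta}. Our lower bound hides the zero by a random rotation, a standard device in oracle complexity~\cite{woodworth}. It also uses small oscillations that change a derivative while barely changing the value, an idea going back to Nash~\cite{nash}. The contribution here is the improved regret bound, its exact constant, and the matching instances.

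Section~\ref{sec:background} sets out the definitions and assumptions. Section~\ref{sec:step} analyses one damped step, and Section~\ref{sec:algo} derives the regret bounds. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:background}

\subsection{Definitions}

Norms are Euclidean for vectors and spectral for matrices. Let $\mathcal X_t^0\ne\emptyset$ be the zero set of $F_t$, and set
\[
d_t(x)=\dist(x,\mathcal X^0_t),\qquad D_1=d_1(x_1),\qquad V_T=\sum_{t=2}^T \mathrm{H_d}(\mathcal X^0_t,\mathcal X^0_{t-1}),
\]
where $\mathrm{H_d}$ is the Hausdorff distance. We omit the index $t$ when a single round is considered.

Let $J(x)\in\RR^{m\times n}$ be the Jacobian of $F$. A sketch is a set $S\subseteq\{1,\dots,m\}$ of size $\tau$, and $\mathbb D_\tau$ is the uniform distribution on sketches. The subscript $S$ selects the corresponding rows. The sketched Newton-Raphson direction is
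\[
g^S(x)=J_S(x)^\dagger F_S(x),
\]
where $\dagger$ denotes the pseudo-inverse. As in~\cite{snr,osnr}, define
\[
f^y(x)=\tfrac12\,\E_{S\sim\mathbb D_\tau}\big[F_S(x)^\top (J_S(y)J_S(y)^\top)^\dagger F_S(x)\big].
\]
Differentiating in $x$ and then setting $y=x$ gives
\begin{equation}\label{eq:ident}
\nabla f^x(x)=\E[g^S(x)],\qquad f^x(x)=\tfrac12\E\norm{g^S(x)}^2 .
\end{equation}

\subsection{Assumptions}

The first two assumptions are those of~\cite{osnr}.

\begin{assumption}\label{ass:lip}
Every $F_t$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:quasar}
There is $\mu\in(0,1)$ such that, for every $t$ and $x$, some zero $x^*$ of $F_t$ nearest to $x$ satisfies
\[
f_t^x(x^*)\ge f_t^x(x)+\ip{\nabla f_t^x(x)}{x^*-x}+\tfrac\mu2\norm{x^*-x}^2 .
\]
\end{assumption}

By~\eqref{eq:ident} and $f^x(x^*)=0$, this inequality is equivalent to
\begin{equation}\label{eq:A}
\E\Big[2\ip{g^S(x)}{x-x^*}-\norm{g^S(x)}^2\Big]\ge\mu\norm{x-x^*}^2 .
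\end{equation}

The third assumption says that $g^S$ solves the sketched Newton equation $J_Sg=F_S$.

\begin{assumption}\label{ass:solv}
For every $t$, $x$ and $S$, we have $F_{t,S}(x)\in\range J_{t,S}(x)$.
\end{assumption}

Our upper bound is stated both with and without Assumption~\ref{ass:solv}. It comes for free in several common situations.

\begin{lemma}\label{lem:auto}
Under Assumption~\ref{ass:quasar}, a map $F=F_t$ satisfies Assumption~\ref{ass:solv} in each of the following cases:
\begin{enumerate}
\item[(a)] $F(x)\in\range J(x)$ for all $x$, for instance if $F$ is affine;
\item[(b)] $F$ is $C^1$ and each $J_S$ has rank $\tau$ on a dense set;
\item[(c)] $\tau=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (a) follows by selecting rows. For the other cases, \eqref{eq:A} and the Cauchy-Schwarz inequality give $\E\norm{g^S(x)}^2\le4d(x)^2$. Hence $\norm{g^S(x)}\le M d(x)$ for every $S$, with $M=2\binom m\tau^{1/2}$.

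(b) Take $x_i\to x$ with $J_S(x_i)$ of rank $\tau$. Then $F_S(x_i)=J_S(x_i)g^S(x_i)$, and we pass to the limit along a subsequence on which $g^S(x_i)$ converges.

(c) Let $h$ be a component of $F$. We must show that $Z=\{x:\nabla h(x)=0,\ h(x)\neq0\}$ is empty. Suppose $x_0\in Z$. We have $|h|\le Md\norm{\nabla h}$ wherever $\nabla h\ne0$. Thus, near $x_0$, $h$ is nonzero and each gradient is either zero or of norm at least some $\eta>0$. Choose a closed ball of radius $r$ about $x_0$ on which this holds and $|h-h(x_0)|\le\eta r/50$.

Let $\norm{y-x_0}\le r/2$. The function $x\mapsto h(x)+\eta\norm{x-y}^2/(4r)$ is larger on the boundary of the ball than at $y$, so it has an interior minimizer $x$. There $\nabla h(x)=\eta(y-x)/(2r)$ has norm less than $\eta$. Hence $\nabla h(x)=0$ and $x=y$. This shows that $Z$ is open.

If $Z$ contains an open ball about $x_0$, then $h$ is a nonzero constant on it. By differentiability $Z$ contains its closure, and by compactness a larger ball. Therefore $Z=\RR^n$, which is impossible because $h$ has a zero.
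\end{proof}

\section{Damped Sketched Newton-Raphson}\label{sec:step}

We study the update $x^+=x-\gamma g^S(x)$ with $S\sim\mathbb D_\tau$ and $\gamma\in(0,1]$. In this section and the next, Assumptions~\ref{ass:lip} and~\ref{ass:quasar} are in force, and
\[
p=\tau/m\quad\text{if Assumption~\ref{ass:solv} holds},\qquad p=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:step}
Let $d(x)>0$ and $\alpha=(\E\norm{g^S(x)}^2)^{1/2}/d(x)$. Then
\begin{equation}\label{eq:B}
\norm{F(x)}\le L\,d(x),\qquad \sqrt p\,\norm{F(x)}\le\alpha L\,d(x),
\end{equation}
and
\begin{equation}\label{eq:Q}
\E[d(x^+)]\le \sqrt Q\;d(x),\qquad\text{where } Q=1-\gamma\mu-\gamma(1-\gamma)\alpha^2\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from Assumption~\ref{ass:lip}. Under Assumption~\ref{ass:solv}, $\norm{F_S}=\norm{J_Sg^S}\le L\norm{g^S}$ and $\E\norm{F_S}^2=p\norm F^2$, which gives the second. Finally, by~\eqref{eq:A},
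\[
\E\norm{x^+-x^*}^2\le\big(1-\gamma(\mu+\alpha^2)+\gamma^2\alpha^2\big)d(x)^2=Q\,d(x)^2,
\]
and Jensen's inequality gives~\eqref{eq:Q}.
\end{proof}

By~\eqref{eq:B}, a large residual forces a long step. By~\eqref{eq:Q}, a long step forces additional progress, but only when $\gamma<1$. The following parameters balance the two effects:
\begin{equation}\label{eq:gamma}
q=\max\{p,\mu\},\qquad
\gamma_0=\frac{4}{3+\mu+\sqrt{(1-\mu)(9-\mu)}},\qquad
\gamma_*=\max\Big\{\gamma_0,\ \frac{q+\mu}{2q}\Big\},
\end{equation}
\begin{equation}\label{eq:K}
a=\sqrt{\frac{\mu}{2\gamma_*-1}},\qquad z=\frac a{\sqrt q},\qquad \lambda=\sqrt{1-\gamma_*^2a^2},\qquad K(\mu,p)=\frac{z}{1-\lambda}.
\end{equation}

\begin{lemma}\label{lem:K}
We have $\gamma_*\in(2/3,1]$, $z\in(0,1]$, $\lambda\in(0,1)$, and
\begin{equation}\label{eq:lambda}
(2\gamma_*-1)\lambda\ge1-\gamma_*,\qquad\text{with equality if }\gamma_*=\gamma_0 .
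\end{equation}
The function $K$ is continuous. It equals $1/(1-\sqrt{1-\mu})$ for $p\le\mu$ and is strictly smaller for $p>\mu$. Moreover,
\[
1\le K(\mu,p)\sqrt{q\mu}\le\frac{3\sqrt3}2,
\]
and the middle term tends to $3\sqrt3/2$ as $\mu/p\to0$.
\end{lemma}

\begin{proof}
The convex quadratic $\gamma\mapsto\mu\gamma(2\gamma-1)-(3\gamma-2)$ is positive at $2/3$ and negative at $1$, and $\gamma_0$ is its smaller root. So $\gamma_0\in(2/3,1)$, and the quadratic is nonpositive at $\gamma=\gamma_*\in[\gamma_0,1]$. It follows that
\[
1-\gamma^2a^2=1-\frac{\mu\gamma^2}{2\gamma-1}\ge1-\frac{\gamma(3\gamma-2)}{(2\gamma-1)^2}=\frac{(1-\gamma)^2}{(2\gamma-1)^2},
\]
with equality if $\gamma=\gamma_0$. This proves~\eqref{eq:lambda} and shows that $\lambda>0$ if $\gamma<1$. Also, $2\gamma-1\ge\mu/q$ gives $z\le1$.

If $p\le\mu$, then $\gamma=z=1$ and $\lambda=\sqrt{1-\mu}$. If $p>\mu$, then $\gamma<1$, so $\gamma^2>2\gamma-1$ and $\lambda<\sqrt{1-\mu}$. Finally,
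\[
K\sqrt{q\mu}=(1+\lambda)\frac{\sqrt{2\gamma-1}}{\gamma^2}.
\]
The last fraction decreases from $3\sqrt3/4$ to $1$ on $[2/3,1]$. As $\mu/p\to0$, we have $\gamma\to2/3$ and $\lambda\to1$.
\end{proof}

The next lemma bounds the residual by the expected progress of the step.

\begin{lemma}\label{lem:pay}
For $\gamma=\gamma_*$ and every $x$,
\[
\norm{F(x)}\le L\,K(\mu,p)\,\big(d(x)-\E[d(x^+)]\big).
\]
For $\gamma=2/3$, the same holds with $K(\mu,p)$ replaced by $\min\big\{\frac3\mu,\frac{3\sqrt3}{2\sqrt{p\mu}}\big\}$.
\end{lemma}

\begin{proof}
If $d(x)=0$, then $x^+=x$ and both sides vanish. Otherwise put $\ell=\norm{F(x)}/(Ld(x))$, so that $\ell\le1$ and $\sqrt p\,\ell\le\alpha$.

For $\gamma=2/3$, the claim follows from
\begin{equation}\label{eq:twothirds}
1-\sqrt Q\ge\frac{1-Q}2=\frac\mu3+\frac{\alpha^2}9\ge\max\Big\{\frac\mu3,\ \frac{2\alpha\sqrt\mu}{3\sqrt3}\Big\}.
\end{equation}

Now let $\gamma=\gamma_*$. Since $\mu=(2\gamma-1)a^2$,
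\[
Q=\lambda^2-\gamma(1-\gamma)(\alpha^2-a^2)\le\lambda^2-2\gamma(1-\gamma)a(\alpha-a).
\]
Using $\sqrt Q\le\lambda+(Q-\lambda^2)/(2\lambda)$ and $\gamma^2a^2=1-\lambda^2$, we obtain
\[
1-\sqrt Q\ge(1-\lambda)\Big(1-\sigma+\sigma\frac\alpha a\Big),\qquad\text{where }\sigma=\frac{(1-\gamma)(1+\lambda)}{\gamma\lambda}.
\]
Multiplying by $K$ gives
\[
K(1-\sqrt Q)\ge(1-\sigma)z+\sigma\frac{\alpha}{\sqrt q}.
\]
By~\eqref{eq:lambda}, $\sigma\in[0,1]$, and $\sigma=1$ if $\gamma=\gamma_0$. If $\sigma<1$, then $\gamma=(q+\mu)/(2q)$, so $z=1\ge\ell$. If $\sigma>0$, then $\gamma<1$, so $q=p$ and $\alpha/\sqrt q\ge\ell$. In all cases $K(1-\sqrt Q)\ge\ell$, and~\eqref{eq:Q} completes the proof.
\end{proof}

\section{Algorithms}\label{sec:algo}

Algorithm~\ref{alg} takes one damped step per round. It has the same cost as \texttt{OSNR}, which is the case $\gamma=1$.

\begin{algorithm}[h]
\caption{Damped online sketched Newton-Raphson (\texttt{D-OSNR})}\label{alg}
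\begin{algorithmic}[1]
\State \textbf{Input:} $x_1\in\RR^n$, sketch size $\tau$, step size $\gamma$.
\For{$t=1,\dots,T$}
\State Play $x_t$ and incur $\norm{F_t(x_t)}$.
\State Draw $S_t\sim\mathbb D_\tau$ independently of the past.
\State Set $x_{t+1}=x_t-\gamma J_{t,S_t}(x_t)^\dagger F_{t,S_t}(x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Online Root-finding}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:lip} and~\ref{ass:quasar} hold. Set $p=\tau/m$ if Assumption~\ref{ass:solv} holds and $p=0$ otherwise. With $\gamma=\gamma_*$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg_0(T)]\le L\,K(\mu,p)\,(V_T+D_1).
\]
With $\gamma=2/3$, it satisfies
\[
\E[\Reg_0(T)]\le L\min\Big\{\frac3\mu,\ \frac{3\sqrt3}{2\sqrt{p\mu}}\Big\}(V_T+D_1).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pay} in each round, conditionally on the past, and sum. Since $d_t(x)-d_{t-1}(x)\le\mathrm{H_d}(\mathcal X_t^0,\mathcal X_{t-1}^0)$ for all $x$,
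\begin{equation}\label{eq:tele}
\sum_{t=1}^T\big(d_t(x_t)-d_t(x_{t+1})\big)\le D_1+\sum_{t=2}^T\big(d_t(x_t)-d_{t-1}(x_t)\big)\le D_1+V_T .
\end{equation}
Taking expectations gives both bounds.
\end{proof}

By Lemma~\ref{lem:K}, Theorem~\ref{thm:upper} contains~\eqref{eq:old} and improves it whenever $\mu<p$. For square systems this is essentially the whole range of $\mu$. Indeed, let $m=n$, let $F$ be $C^1$, and let $J(x^*)$ be nonsingular. Letting $x\to x^*$ in~\eqref{eq:A} gives $\E[J_S^\dagger J_S]\succeq\mu I$ at $x^*$, and taking traces gives $\mu\le\tau/n$.

The proof has two immediate extensions. First, $F_t$ may depend on $S_1,\dots,S_{t-1}$, with $\E[V_T]$ in place of $V_T$. Second, Assumption~\ref{ass:quasar} may be weakened to $(\zeta,\mu)$-strong quasar-convexity, in which the inner product is divided by some $\zeta\in(0,1]$. The direction $\zeta g^S$ then satisfies~\eqref{eq:A} and~\eqref{eq:B} with $(\zeta^2\mu,\zeta^2p)$ in place of $(\mu,p)$. Using this direction gives the constant $K(\zeta^2\mu,\zeta^2p)$.

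\subsection{Online Convex Optimization with \texttt{D-OSNR}}

Let $\ell_t$ be convex, twice differentiable losses with minimizers $x_t^*$, and let $\Reg(T)=\sum_t(\ell_t(x_t)-\ell_t(x_t^*))$.

\begin{corollary}
Let $F_t=\nabla\ell_t$ satisfy the hypotheses of Theorem~\ref{thm:upper}. Suppose $x_1$ and all minimizers lie in a closed convex set $\mathcal X$ of diameter $\Delta$, on which every $\ell_t$ is $G$-Lipschitz. Run Algorithm~\ref{alg} with $\gamma=2/3$ and project each iterate onto $\mathcal X$. Then
\[
\E[\Reg(T)]\le\min\Big\{\frac{3G}\mu,\ \frac{3\sqrt3\,L\Delta}{2\sqrt{p\mu}}\Big\}(V_T+D_1).
\]
\end{corollary}

\begin{proof}
The projection does not increase $d_t$, so~\eqref{eq:Q} and Theorem~\ref{thm:upper} remain valid. The regret in round $t$ is at most $Gd_t(x_t)$, and~\eqref{eq:twothirds} and~\eqref{eq:tele} give the first bound. By convexity it is also at most $\Delta\norm{F_t(x_t)}$, which gives the second.
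\end{proof}

\section{Worst-case Examples}\label{sec:examples}

We now show that Theorem~\ref{thm:upper} is sharp. Throughout this section, $p=\tau/m$.

\subsection{The Undamped Method}

\begin{proposition}\label{prop:undamped}
Let $m=n$ and $\mu<p$. There is a gradient map $F$ with positive definite Jacobian that satisfies Assumptions~\ref{ass:lip}--\ref{ass:solv} with $L=1$ and has the following property. For $F_t\equiv F$ and a starting point with $D_1=1$, \texttt{OSNR} has $\lim_{T\to\infty}\E[\Reg_0(T)]\ge1/(4\mu)$.
\end{proposition}

\begin{proof}
Put $s=\sqrt{1-\mu/p}$. Let $\kappa$ be continuous and nonincreasing, equal to $1$ on $(0,1/3]$ and to $1/(1+s)$ on $[1/2,\infty)$. Define an odd function $h$ by $h(r)=r$ on $[0,1/3]$ and $rh'(r)=\kappa(r)h(r)$ for $r>0$. Then $0<h'\le1$. Let $F$ apply $h$ to each coordinate.

An undamped step multiplies each sampled coordinate by $1-1/\kappa\in[-s,0]$. Hence
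\[
\E\norm{x-g^S(x)}^2\le(1-p+ps^2)\norm x^2=(1-\mu)\norm x^2,
\]
which is~\eqref{eq:A}.

Start at the first coordinate vector. For integers $0\le j\le3p/(4\mu)$ we have $s^{2j}\ge1-j\mu/p\ge1/4$. So after being sampled $j$ times, the first coordinate has magnitude $s^j\ge1/2$. Each of these stages lasts $1/p$ rounds on average and costs at least $1/3$ per round. There are at least $3p/(4\mu)$ stages.
\end{proof}

\subsection{Arbitrary Methods}

A \emph{$\tau$-row method} starts from a prescribed $x_1$. After playing $x_t$, it observes all of $F_t(x_t)$ and then $\tau$ rows of $J_t(x_t)$, which it may choose adaptively. Its decisions are arbitrary measurable functions of its observations and of a random seed. It may know all parameters, including $T$ and $V_T$.

\begin{theorem}\label{thm:lower}
Fix $1\le\tau\le m$, $\mu\in(0,1)$ and $K'<K(\mu,p)$. There are $T_0$ and $n_0$ with the following property. Let $T\ge T_0$, $n\ge n_0$ and $L,V>0$. For every $\tau$-row method there is a deterministic sequence of $C^1$ maps $F_t:\RR^n\to\RR^m$, each with a single zero, that satisfies Assumptions~\ref{ass:lip}--\ref{ass:solv} and has $D_1=0$, $V_T=V$ and
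\[
\E[\Reg_0(T)]\ge K'LV .
\]
\end{theorem}

We construct maps whose value depends almost only on the distance to the zero, and whose Jacobian rows are masked by random directions.

Fix $z,k\in(0,1]$ and $q\in\{p\}\cup(p,1)$ such that $\theta:=qz^2k^2<1$. These parameters are free for now. Let $c=\sqrt{1-z^2k^2}$, and choose $\beta\in(0,1]$ with
\begin{equation}\label{eq:beta}
p+\beta^2(1-p)=p/q,
\end{equation}
taking $\beta=1$ when $q=p$. Fix $\eta\in(0,1/2)$ and two functions on $(0,\infty)$:
\begin{itemize}
\item a continuous nonincreasing $\kappa$, equal to $1+\eta$ on $(0,1-\eta]$ and to $k$ on $[1,\infty)$;
\item a $C^1$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(0,1]$ and to $1$ on $[1+\eta,\infty)$.
\end{itemize}
Let $\nu>0$ solve $r\nu'=(\kappa-1)\nu$. It attains its maximum at some $r_0\in[1-\eta,1]$, where $\kappa(r_0)=1$, and we normalize $\nu(r_0)=1$. Put $\psi(r)=zr\nu(r)$. Then $\psi'=z\kappa\nu>0$ and $\psi(1)\ge\psi(r_0)\ge z(1-\eta)$. Also $\nu(r)\to0$ as $r\to0$.

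Let $b_1,\dots,b_m$ be an orthonormal basis of $\RR^m$ with $b_1=(1,\dots,1)/\sqrt m$. Let $W=(w_1,\dots,w_m)$ be an orthonormal family in $\RR^n$. For $y=ru$ with $r>0$ and $\norm u=1$, define
\[
\Phi_W(y)=\psi(r)\Big(1+\frac{\varepsilon c}{z}\chi(r)\sin\frac{\ip{w_1}{u}}{\varepsilon}\Big)\Big(b_1+\frac{\varepsilon\beta}{z}\sum_{j=2}^m b_j\sin\frac{\ip{w_j}{u}}{\varepsilon}\Big),
\]
and set $\Phi_W(0)=0$. Write $J$ for the Jacobian of $\Phi_W$, and $P_S$ for the orthogonal projector onto the row space of $J_S$.

\begin{lemma}\label{lem:map}
There are $C,\varepsilon_0>0$, independent of $n$ and $W$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and all $y=ru\ne0$.
\begin{enumerate}
\item[(a)] $\Phi_W$ is $C^1$ and $(1+\eta+C\varepsilon)$-Lipschitz, and it vanishes only at $0$. If $r\ge1$, then $\norm{\Phi_W(y)}\ge z(1-\eta)(1-C\varepsilon)$.
\item[(b)] $J(y)y=\hat\kappa(y)\Phi_W(y)$ for a scalar $\hat\kappa(y)>0$ with $|\hat\kappa(y)-\kappa(r)|\le C\varepsilon$.
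\item[(c)] For every sketch $S$, $\norm{P_Su}\ge\sqrt q\,z\kappa(r)/(1+\eta)-C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $y\mapsto\ip{w_j}u$ is $w_j^\perp/r$, where $w_j^\perp=(I-uu^\top)w_j$. Put $c_j=\cos(\ip{w_j}u/\varepsilon)$. Since $r\chi'(r)$ is bounded, the product rule gives $J=\nu(r)(M+N)$, where
\begin{equation}\label{eq:jac}
\begin{gathered}
M=z\kappa\, b_1u^\top+c\chi c_1\,b_1(w_1^\perp)^\top+\beta\sum_{j\ge2}c_j\,b_j(w_j^\perp)^\top,\\
\norm N\le C\min\Big\{\varepsilon,\ \max_j|\ip{w_j}u|\Big\}.
\end{gathered}
\end{equation}
Indeed, every term of $N$ is a bounded matrix multiplied by some $\varepsilon\sin(\ip{w_j}u/\varepsilon)$.

At each radius, either $\chi=0$ or $\kappa=k$, so $z^2\kappa^2+c^2\chi^2\le(1+\eta)^2$. Let $v\in\RR^m$ be a unit vector and $v_1=\ip v{b_1}$. Splitting $M^\top v$ along $u$ and $u^\perp$ gives
\begin{equation}\label{eq:Mv}
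\ip{M^\top v}u=z\kappa v_1,\qquad \norm{M^\top v}^2\le(1+\eta)^2\big(v_1^2+\beta^2(1-v_1^2)\big).
\end{equation}

(a) By~\eqref{eq:Mv}, $\norm J\le\nu(r)(1+\eta+C\varepsilon)$. As $y\to0$, we have $J(y)\to0$ and $\Phi_W(y)=o(r)$. So $\Phi_W$ is $C^1$ on $\RR^n$ with the stated Lipschitz constant. The other claims follow from $\norm{\Phi_W(y)}\ge\psi(r)(1-\varepsilon/z)$.

(b) The vector factor of $\Phi_W$ does not depend on $r$. Applying $r\partial_r$ to the logarithm of the scalar factor gives $\kappa(r)+\mathcal O(\varepsilon)$.

(c) Let $v$ be the indicator vector of $S$ divided by $\sqrt\tau$, so that $v_1=\sqrt p$. The vector $(M+N)^\top v$ lies in the row space of $J_S$. By~\eqref{eq:beta} and~\eqref{eq:Mv},
\[
\norm{P_Su}\ge\frac{\ip{(M+N)^\top v}{u}}{\norm{(M+N)^\top v}}\ge\frac{z\kappa\sqrt p-C\varepsilon}{(1+\eta)\sqrt{p/q}+C\varepsilon}.
\]
The claim follows after enlarging $C$.
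\end{proof}

We next hide the zero. Fix a unit vector $\xi\in\RR^n$. Let $U$ be a Haar-distributed orthogonal matrix and let $W_1,\dots,W_T$ be uniformly distributed orthonormal families, all independent. Set
\begin{equation}\label{eq:inst}
\rho_t=\frac{(1-\theta)^{(t-1)/2}}{1+2\eta},\qquad F_t(x)=\rho_t\,\Phi_{W_t}\Big(\frac{U^\top x-\xi}{\rho_t}\Big).
\end{equation}
Each $F_t$ has the single zero $U\xi$.

\begin{lemma}\label{lem:hide}
Fix $T$ and all parameters except $n$. For every $\tau$-row method, even one that chooses $x_1$,
\[
\Pr\big(\norm{x_t-U\xi}\ge(1+\eta)\rho_t\ \text{ for all }t\le T\big)\to1\qquad\text{as }n\to\infty,
\]
uniformly over methods.
\end{lemma}

\begin{proof}
Condition on the seed of the method. Below, $o(1)$ denotes convergence to zero in probability, uniformly over methods.

Put $y_t=U^\top x_t$. The residual $F_t(x_t)$ is a function of $(y_t,W_t)$. The $i$th row of the Jacobian of $F_t$ at $x_t$, written as a column, is $Ua_{t,i}$, where $a_{t,i}$ is also a function of $(y_t,W_t)$. Define
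\[
\mathcal E_t=\spn\{y_s,\ a_{s,i}: s<t,\ i\in S_s\},\qquad \mathcal E_t'=\mathcal E_t+\spn\{y_t\}.
\]
These subspaces have dimension at most $T(\tau+1)$. Let $\delta_t=\dist(\xi,\mathcal E_t)$ and $\delta_t'=\dist(\xi,\mathcal E_t')$. Then $\delta_1=1$ and
\[
r_t:=\norm{x_t-U\xi}=\norm{y_t-\xi}\ge\delta_t'.
\]

\emph{Effect of the decision.} The interaction accesses $U$ only through products $U^\top x$ and $Ua$. Each argument is determined by the families $W_s$ and the earlier products. Revealing the image of one vector under a Haar isometry, or under its inverse, leaves a Haar isometry between the orthogonal complements.

Condition on the families and on the products of rounds $s<t$. By induction, $U^\top$ is then a Haar isometry from $(U\mathcal E_t)^\perp$ to $\mathcal E_t^\perp$. So the component of $y_t$ in $\mathcal E_t^\perp$ is zero or has a uniformly distributed direction. Hence
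\begin{equation}\label{eq:query}
\E[\delta_t^2-\delta_t'^2]\le\frac1{n-T(\tau+1)},\qquad\text{and so}\qquad \delta_t'^2=\delta_t^2-o(1).
\end{equation}

\emph{Effect of the rows.} The family $W_t=(w_1,\dots,w_m)$ is independent of $(\mathcal E'_t,y_t)$. So each $w_j$ has an $o(1)$ projection onto $\mathcal E_t'+\spn\{\xi\}$.

Work on the event $r_t\ge(1+\eta)\rho_t$. At the point $(y_t-\xi)/\rho_t$ we then have $\kappa=k$ and $\chi=1$. Its direction $u=(y_t-\xi)/r_t$ satisfies $\ip{w_j}u=o(1)$. Let $\Pi$ be the projector onto $(\mathcal E_t')^\perp$, and put $\omega=\Pi u=-\Pi\xi/r_t$. Thus $\norm\omega\le1$ and $\ip\omega\xi=-\norm\omega\delta_t'$.

Write $S=S_t$ and $b=(b_1)_S$, so that $\norm b^2=p$. The subspace $\mathcal E_{t+1}$ is the orthogonal sum of $\mathcal E_t'$ and the row space of $A=(M+N)_S\Pi$. Since $\varepsilon$ is fixed, \eqref{eq:jac} gives, simultaneously for all $S$,
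\[
A=zk\,b\omega^\top+B+o(1),\qquad B=\Big(c\,b_1w_1^\top+\beta\sum_{j\ge2}b_jw_j^\top\Big)_S .
\]
We have $B\omega=o(1)$, $B\xi=o(1)$ and $BB^\top=\beta^2I+(c^2-\beta^2)bb^\top$. Therefore
\begin{align*}
A\xi&=-zk\norm\omega\delta_t'\,b+o(1),\\
AA^\top&=\beta^2I+\big(z^2k^2\norm\omega^2+c^2-\beta^2\big)bb^\top+o(1).
\end{align*}
The main term of $AA^\top$ has eigenvalue $\beta^2$ on $b^\perp$. By~\eqref{eq:beta}, its eigenvalue on $b$ is $\frac pq(\theta\norm\omega^2+1-\theta)$. Both are bounded away from zero. So, with probability tending to one, $AA^\top$ is invertible and
\begin{equation}\label{eq:rows}
\begin{aligned}
\delta_t'^2-\delta_{t+1}^2&=(A\xi)^\top(AA^\top)^{-1}A\xi\\
&=\frac{\theta\norm\omega^2}{\theta\norm\omega^2+1-\theta}\,\delta_t'^2+o(1)\le\theta\,\delta_t'^2+o(1).
\end{aligned}
\end{equation}

\emph{Induction.} Suppose $\delta_t^2\ge(1-\theta)^{t-1}-o(1)$. By~\eqref{eq:query}, $r_t\ge\delta_t'\ge(1+2\eta)\rho_t-o(1)$, so $r_t\ge(1+\eta)\rho_t$ with probability tending to one. Then~\eqref{eq:rows} gives $\delta_{t+1}^2\ge(1-\theta)^t-o(1)$. Since $T$ is fixed, the lemma follows.
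\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By continuity, choose $\mu'\in(\mu,1)$ with $K(\mu',p)>K'$. Take $q,\gamma_*,z,\lambda$ from~\eqref{eq:gamma}--\eqref{eq:K} for the pair $(\mu',p)$, and set $k=\gamma_*$. Then
\[
(2k-1)qz^2=\mu',\qquad \theta=1-\lambda^2<1 .
\]

By Lemma~\ref{lem:map}(b), $\Phi_W$ satisfies Assumption~\ref{ass:solv}, and $g^S(y)=P_Sy/\hat\kappa$. By Lemma~\ref{lem:map}(c) and $\kappa\ge k>2/3$, every $S$ satisfies
\begin{equation}\label{eq:verify}
\frac{2\ip{g^S}y-\norm{g^S}^2}{\norm y^2}=\frac{2\hat\kappa-1}{\hat\kappa^2}\norm{P_Su}^2\ge\frac{(2k-1)qz^2}{(1+\eta)^2}-\mathcal O(\varepsilon).
\end{equation}
The right-hand side exceeds $\mu$ if we take first $\eta$ and then $\varepsilon$ small enough. Thus~\eqref{eq:A} holds.

Assumptions~\ref{ass:quasar} and~\ref{ass:solv} are preserved by similarities of the domain and by multiplying the map by a positive constant. Hence the maps~\eqref{eq:inst}, divided by $1+\eta+C\varepsilon$, satisfy all three assumptions with $L=1$. By Lemmas~\ref{lem:map}(a) and~\ref{lem:hide}, with probability tending to one the regret on these maps is at least
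\[
\frac{(1-\eta)(1-C\varepsilon)}{(1+2\eta)(1+\eta+C\varepsilon)}\cdot\frac{z(1-\lambda^T)}{1-\lambda}.
\]
Since $z/(1-\lambda)=K(\mu',p)$, this exceeds $K'$ when $T$ is large and $\eta$, then $\varepsilon$, are small. For all large $n$, the expected regret therefore exceeds $K'$. By averaging, the same is true for some fixed value of $(U,W_1,\dots,W_T)$.

Take $x_1=0$ without loss of generality, and prepend one round with a fixed map $\Phi_W$. That round reveals nothing about $U$, and it makes $D_1=0$ and the variation equal to $1$. Longer horizons are obtained by repeating the last map. Finally, replace each $F_t(x)$ by $LV\,F_t(x/V)$.
\end{proof}

In Theorem~\ref{thm:lower}, the dimension $n$ is large compared with $m$. For uniformly sampled sketches, the result also covers square systems.

\begin{corollary}
Let $\mu<p$, and consider only methods that draw each $S_t$ independently from $\mathbb D_\tau$. Then $T_0$ and $n_0$ in Theorem~\ref{thm:lower} can be chosen to depend only on $\mu$, $p$ and $K'$.
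\end{corollary}

\begin{proof}
Take $\mu'<p$ in the preceding proof, so that $q=p$, $\beta=1$ and $k<1$. Build $\Phi_W$ with $m_0$ components and append $m-m_0$ zero components. The finitely many cases $m<m_0$ are covered by Theorem~\ref{thm:lower}.

A sketch contains a hypergeometric number $j$ of the first $m_0$ indices, with mean $pm_0$ and variance at most $pm_0$. When $\beta=1$, the map does not depend on the sketch size, so~\eqref{eq:verify} holds with $q$ replaced by $j/m_0$. Averaging over $j$ gives~\eqref{eq:A}.

Let $\tau'=\min\{m_0,\lceil(1+\eta)pm_0\rceil\}$. By Chebyshev's inequality, $j\le\tau'$ in all $T$ rounds except with probability at most $T/(\eta^2pm_0)$. Outside that event, the method agrees with a $\tau'$-row method for the first $m_0$ components. Apply~\eqref{eq:inst} and Lemma~\ref{lem:hide} with $\theta'=z^2k^2\tau'/m_0$, which tends to $\theta$ as $\eta\to0$ and $m_0\to\infty$. Choosing $T$, $\eta$, $m_0$, $\varepsilon$ and $n_0$ in this order completes the proof as before.
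\end{proof}

\subsection{Unsolvable Newton Equations}

Our last example shows that Assumption~\ref{ass:solv} cannot be removed from the improved bound.

\begin{theorem}\label{thm:necessary}
Let $\tau=m\ge2$. If only Assumptions~\ref{ass:lip} and~\ref{ass:quasar} are imposed, the conclusion of Theorem~\ref{thm:lower} holds for every $K'<1/(1-\sqrt{1-\mu})$.
\end{theorem}

\begin{proof}
Choose $\mu'\in(\mu,1)$ with $1/(1-\sqrt{1-\mu'})>K'$. Let $\varphi=\Phi_W\ge0$ be the map above with a single component and with $q=z=1$ and $k=\sqrt{\mu'}$. Thus $\theta=\mu'$. We compose $\varphi$ with a planar spiral.

The function $\tilde\kappa(s)=\min\{1,\kappa(\psi^{-1}(s))\}$ is continuous and nonincreasing. It equals $1$ on $(0,1-\eta]$, because $\psi(r_0)=r_0$ and $\kappa(r_0)=1$. Put
\[
\Lambda(s)=\Big(2\int_0^s\tilde\kappa(v)v\,dv\Big)^{1/2}.
\]
Then $\Lambda(s)^2\ge\tilde\kappa(s)s^2$, so $0<\Lambda'\le1$. Also $\Lambda(s)=s$ on $[0,1-\eta]$. Define
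\[
\Gamma=\Lambda\cdot(\cos\vartheta,\sin\vartheta,0,\dots,0)\in\RR^m,\qquad \vartheta(0)=0,\quad \vartheta'=\frac{\sqrt{1-\Lambda'^2}}{\Lambda}.
\]
This is a $C^1$ curve with $\norm{\Gamma'}=1$ and $\ip{\Gamma(s)}{\Gamma'(s)}=\tilde\kappa(s)s$.

The map $\Gamma\circ\varphi$ is $C^1$ and $(1+\eta+C\varepsilon)$-Lipschitz, and it vanishes only at $0$. Its Jacobian is $\Gamma'(\varphi)\nabla\varphi^\top$. Let $P$ be the projector onto the span of $\nabla\varphi$. By Lemma~\ref{lem:map}(b), the Newton-Raphson direction is
\[
g=\frac{\tilde\kappa(\varphi)\varphi}{\norm{\nabla\varphi}^2}\nabla\varphi=\sigma Py,\qquad\text{where }\sigma=\frac{\tilde\kappa(\varphi)}{\hat\kappa}.
\]
For $r\le1$ we have $\varphi=\psi(r)$, and for $r\ge1$ we have $\varphi\ge(1-\varepsilon)\psi(1)$. Hence $\tilde\kappa(\varphi)\to\min\{1,\kappa(r)\}$ uniformly as $\varepsilon\to0$. It follows that $|\sigma-1|\le\eta$ for small $\varepsilon$. Lemma~\ref{lem:map}(c) now gives
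\[
2\ip gy-\norm g^2=(2\sigma-\sigma^2)\norm{Py}^2\ge(1-\eta^2)\Big(\frac{\sqrt{\mu'}}{1+\eta}-C\varepsilon\Big)^2\norm y^2\ge\mu\norm y^2
\]
when $\eta$, then $\varepsilon$, are small. So Assumption~\ref{ass:quasar} holds.

Use $\Gamma\circ\Phi_{W_t}$ in place of $\Phi_{W_t}$ in~\eqref{eq:inst}. The value and the full Jacobian of this map can be computed from $\varphi$ and $\nabla\varphi$. Thus Lemma~\ref{lem:hide} for the scalar maps applies to every $m$-row method. For $r\ge1$ we have
\[
\norm{\Gamma(\varphi)}\ge\min\{\varphi,1-\eta\}\ge(1-\eta)(1-\varepsilon).
\]
The end of the proof of Theorem~\ref{thm:lower} now applies with $z=1$ and $\lambda=\sqrt{1-\mu'}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

When the sketched Newton equations are solvable, the dimension-free minimax regret of online root-finding with $\tau$ Jacobian rows per round is exactly $L\,K(\mu,\tau/m)$ per unit of variation. A constant damping of \texttt{OSNR} attains it. For $\mu<\tau/m$, this replaces the order $1/\mu$ by $\sqrt{m/(\tau\mu)}$. As $\mu m/\tau\to0$, the fixed step size $2/3$ is optimal, including the leading constant.

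Two questions remain open. Our lower bounds for arbitrary methods require a large dimension, so smaller constants may be possible for fixed $n$. We have also not determined the minimax constant for unsolvable sketched equations when $2\le\tau<m$ and $\mu<\tau/m$.

\end{document}
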